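# A Short Proof of the Distributed Eradication Theorem for Networked SIR Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the discrete-time, time-varying networked SIR (susceptible-infected-recovered) model of Zhang, Leung, Butler, and Paré, under its usual step-size restrictions. Their main result is that two local feedback laws for the healing rates make the healthy states globally exponentially stable. One law uses the true susceptible proportions. The other uses estimates computed from expected case counts and initialized at one. We prove both statements with a single scalar inequality, which shows that the largest infected proportion contracts at every step. The proof uses no matrices, does not need the original symmetry and irreducibility hypotheses, and avoids an invalid step in the original argument. We also give a short proof of their spectral stability condition for symmetric infection matrices.

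## I. Introduction

Networked epidemic models are used to decide how much healing effort each community needs in order to end an outbreak. For susceptible-infected-susceptible (SIS) models, a known local rule is to raise each node's healing rate above the sum of its incoming infection rates; see, for example, [1]. Zhang, Leung, Butler, and Paré [2] carried this rule to a time-varying version of the SIR model in [3], scaling the sum by the node's susceptible proportion or by an estimate of it. The result they designate as their main one, [2, Theorem 2 and Corollary 3], states that both laws eradicate the virus exponentially fast.

The argument in [2] forms the closed-loop transition matrix, bounds its spectral radius by Gershgorin's theorem, and uses that number as a contraction factor for the Euclidean norm. It is then repeated for the estimated states, after a separate summation has produced the estimation error. The passage from spectral radius to norm is invalid, since the closed-loop matrix need not be symmetric even when the infection matrix is. The same passage appears in the multi-virus extension [4, Proposition 1].

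We bypass the matrix and follow the most infected node. The idea of tracking the largest coordinate is borrowed from consensus theory [5], where quadratic Lyapunov functions are known to be inadequate [6].

A second result, [2, Theorem 1], gives a spectral condition for stability without feedback. Its proof uses a time-varying diagonal Lyapunov function. A similar SIS result is proved in [7, Theorem 2] by expanding the increment of a fixed quadratic function. Both computations can be replaced by two known observations. First, the infected state is bounded entrywise by its linearization, as used in [8] for a time-invariant model. Second, the norm of a symmetric matrix is its spectral radius, as used in [9] for linearized switching SIS dynamics. We claim no novelty for these ingredients.

### A. Paper Contributions

Under the step-size restrictions stated below, this note provides:

- One proof for both eradication laws, valid on directed and possibly disconnected networks. For the second law, the data are the expected case counts, as in [2], and the initial estimate must be at least the true value; see Theorem 2.
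- A short proof of the spectral condition for symmetric infection matrices, with an explicit rate; see Theorem 1.
- Examples showing that the Euclidean contraction asserted in [2] can fail, and that the constants in Theorem 2 cannot be improved in general; see Section VI.

No result of [2] is assumed.

### B. Paper Outline

Section II sets up the model. Section III treats the spectral condition, and Section IV the estimator. Section V proves the main result and does not depend on Section III. Section VI contains the examples, and Section VII concludes.

### C. Notation

We write $[n]=\{1,\dots,n\}$, and $\rho(A)$ for the spectral radius of $A$. Inequalities between vectors are entrywise. The Euclidean norm is $\|\cdot\|$, and $\|v\|_\infty=\max_i|v_i|$. For $v\in\mathbb R^n$ we have $\|v\|_\infty\le\|v\|\le\sqrt n\,\|v\|_\infty$.

## II. Model and Problem Formulation

At time $k\ge0$, node $i\in[n]$ has susceptible, infected, and recovered proportions $s_i(k)$, $x_i(k)$, and $r_i(k)$. Let $h>0$ be the sampling time, $\beta_{ij}(k)$ the infection rates, and $\gamma_i(k)$ the healing rates. The model is

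$$s_i(k+1)=s_i(k)\Big[1-h\sum_{j}\beta_{ij}(k)x_j(k)\Big],\tag{1a}$$

$$x_i(k+1)=[1-h\gamma_i(k)]\,x_i(k)+h\,s_i(k)\sum_{j}\beta_{ij}(k)x_j(k),\tag{1b}$$

$$r_i(k+1)=r_i(k)+h\gamma_i(k)x_i(k).\tag{1c}$$

Put $B(k)=[\beta_{ij}(k)]$, $\Gamma(k)=\operatorname{diag}(\gamma_i(k))$, and $b_i(k)=\sum_j\beta_{ij}(k)$. The next two assumptions are those of [2], regrouped.

**Assumption 1.** For all $i,j,k$, we have $\beta_{ij}(k)\ge0$ and $hb_i(k)\le1$.

**Assumption 2.** For all $i,k$, we have $0<h\gamma_i(k)\le1$.

Call a state *admissible* if $s_i,x_i,r_i\ge0$ and $s_i+x_i+r_i=1$ for every $i$. Initial states are always taken to be admissible. The following is a one-step form of the invariance property in [3, Theorem 1] and [2, Lemma 1].

**Lemma 1.** *Suppose that the state at time $k$ is admissible and that the inequalities of Assumptions 1 and 2 hold at time $k$. Then the state at time $k+1$ is admissible, and $s(k+1)\le s(k)$.*

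*Proof.* Since $0\le x_j(k)\le1$, the bracket in (1a) lies in $[0,1]$. Every term in (1b) and (1c) is nonnegative. Adding the three equations shows that $s_i+x_i+r_i$ is unchanged. ∎

**Definition 1.** The *healthy states* are the admissible states with $x=\mathbf 0$. This set is *globally exponentially stable* (GES) if there are $\alpha>0$ and $\omega\in[0,1)$, independent of the initial state, such that

$$\|x(k)\|\le\alpha\,\omega^{k-k_0}\|x(k_0)\|\qquad\text{for all }k\ge k_0\ge0.$$

As in [2], "global" refers to the domain on which the model is well defined. The choice of $0$ as the starting time plays no role in the proofs.

We address three questions from [2]:

1. Which spectral condition on the rates makes the healthy states GES?
2. How does the estimated susceptible proportion compare with the true one?
3. Why do the two feedback laws make the healthy states GES?

## III. Stability Analysis

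Let $M(k)=I-h\Gamma(k)+hB(k)$. The following result contains [2, Theorem 1].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let every $B(k)$ be symmetric. Then $\|x(k+1)\|\le\rho(M(k))\,\|x(k)\|$ for all $k$. In particular, if $\bar\rho:=\sup_k\rho(M(k))<1$, then the healthy states are GES with $\alpha=1$ and $\omega=\bar\rho$.*

*Proof.* By Lemma 1 and induction, every state is admissible. Bounding $s_i(k)$ by $1$ in (1b) gives $\mathbf 0\le x(k+1)\le M(k)x(k)$. Hence

$$\|x(k+1)\|\le\|M(k)x(k)\|\le\rho(M(k))\,\|x(k)\|,$$

where the last step holds because the symmetric matrix $M(k)$ has an orthonormal eigenbasis. Iterating gives the second claim. ∎

This answers question 1.

## IV. State Estimation from Testing Data

We recall the part of the estimator in [2] that the controller uses. Testing starts at $T_1\ge1$ and ends at $T_2\ge T_1$, where we allow $T_2=\infty$. The testing delay at node $i$ is geometric with known parameter $p_i\in(0,1]$. The data $c_i(k)$ are the expected proportions of newly confirmed cases, given by $c_i(T_1)=0$ and

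$$c_i(k+1)=(1-p_i)c_i(k)+p_i\,[s_i(k-1)-s_i(k)],\qquad T_1\le k\le T_2.\tag{2}$$

The estimate equals $\hat s_i(0)$ before time $T_1$ and is then updated by

$$\hat s_i(k)=\hat s_i(k-1)-\frac{c_i(k+1)-(1-p_i)c_i(k)}{p_i},\qquad T_1\le k\le T_2.\tag{3}$$

These are equations (22), (24), and (25) of [2]. No update is specified there after $T_2$, so we keep the last value.

**Lemma 2.** *If $\hat s_i(k-1)\ge s_i(k-1)\ge s_i(k)$, then $\hat s_i(k)\ge s_i(k)$.*

*Proof.* For $T_1\le k\le T_2$, substituting (2) into (3) gives $\hat s_i(k)-s_i(k)=\hat s_i(k-1)-s_i(k-1)\ge0$. For all other $k$, we have $\hat s_i(k)=\hat s_i(k-1)\ge s_i(k)$. ∎

**Remark 1.** The same substitution shows that the error $\hat s_i(k)-s_i(k)$ equals $\hat s_i(0)-s_i(T_1-1)$ throughout the testing window. This is the error formula of [2, Proposition 1], and it answers question 2.

## V. Distributed Eradication Strategy

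Fix $\epsilon_1,\dots,\epsilon_n>0$ and put $\epsilon=\min_i\epsilon_i$. Both laws of [2] have the form

$$\gamma_i(k)=u_i(k)\,b_i(k)+\epsilon_i,\tag{4}$$

with $u=s$ for the first and $u=\hat s$ for the second.

**Theorem 2.** *Consider (1) under Assumption 1 with the healing rates (4), where either*

- *(a) $u=s$, or*
- *(b) $u=\hat s$ is generated by (2)–(3), with $\hat s(0)\ge s(0)$.*

*Suppose that $h\gamma_i(k)\le1$ for all $i$ and $k$. Then every state is admissible, and*

$$\|x(k+1)\|_\infty\le(1-h\epsilon)\,\|x(k)\|_\infty\qquad\text{for all }k\ge0.\tag{5}$$

*Consequently, the healthy states are GES with $\alpha=\sqrt n$ and $\omega=1-h\epsilon$.*

*Proof.* We first check by induction that the state is admissible and that $u(k)\ge s(k)$. Both hold at time $0$. If they hold at time $k$, then $\gamma_i(k)\ge\epsilon_i>0$, so by Lemma 1 the next state is admissible and $s(k+1)\le s(k)$. The inequality $u(k+1)\ge s(k+1)$ is then trivial in case (a) and follows from Lemma 2 in case (b).

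Now let $m=\|x(k)\|_\infty$. The coefficients of the $x_j(k)$ in (1b) are nonnegative, so we may bound each $x_j(k)$ by $m$:

$$0\le x_i(k+1)\le\big[1-h\gamma_i(k)+h\,s_i(k)b_i(k)\big]m\le(1-h\epsilon)\,m.\tag{6}$$

The last inequality uses (4) and $u_i(k)\ge s_i(k)$. This proves (5). Since $0<h\epsilon\le h\gamma_1(0)\le1$, we have $1-h\epsilon\in[0,1)$, and

$$\|x(k)\|\le\sqrt n\,\|x(k)\|_\infty\le\sqrt n\,(1-h\epsilon)^{k-k_0}\|x(k_0)\|.\qquad∎$$

**Remark 2.** Case (a) contains [2, Theorem 2]. Case (b) with $\hat s_i(0)=1$ contains [2, Corollary 3]. Those statements also require $B(k)$ to be symmetric and irreducible, and $h\gamma_i(k)<1$ strictly. The factor $1-h\epsilon$ is the one claimed in [2], so Theorem 2 answers question 3 with no loss in rate.

**Remark 3.** The update (3) uses $c_i(k+1)$. By (2), this value is determined by the states up to time $k$, so the closed loop is well defined, but it is reported one step later. Theorem 2 remains true with $u(0)=\hat s(0)\ge s(0)$ and the delayed estimate $u(k+1)=\hat s(k)$. One adds $\hat s(k)\ge s(k)$ to the induction hypothesis and notes that $\hat s(k)\ge s(k)\ge s(k+1)$.

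## VI. Examples

Both examples use law (a) with $h=1$, and both satisfy every hypothesis of [2, Theorem 2]. They are not needed for the proofs above.

**Example 1 (the Euclidean norm can grow).** Take $n=2$, $\beta_{12}=\beta_{21}=1/2$, $\beta_{11}=\beta_{22}=0$, and $\epsilon_1=\epsilon_2=0.01$. Start from $x(0)=(1,0.5)$, $s(0)=(0,0.5)$, and $r(0)=\mathbf 0$. Then $\gamma(0)=(0.01,0.26)$ and $x(1)=(0.99,0.62)$, so

$$\|x(1)\|^2=1.3645>1.25=\|x(0)\|^2.$$

Thus inequality (43) of [2], and the monotonicity of $\|x(k)\|$ asserted in Remark 6 there, are false as written. The largest coordinate falls from $1$ to $0.99$, in agreement with (5).

**Example 2 (the constants are sharp).** Take a star with center $1$ and $n\ge2$ nodes. Let $\beta_{1j}=\beta_{j1}=\beta:=1/(2n)$ for $j\ge2$, with all other infection rates zero, and let $\epsilon_i=\epsilon\in(0,1/2]$ for all $i$. Start from $(s_1,x_1,r_1)=(0,\epsilon,1-\epsilon)$, with every leaf fully susceptible.

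Then $s_1(k)=0$ and $x_1(k)=\epsilon(1-\epsilon)^k$ for all $k$. For a leaf $j$, (1a) gives $s_j(k)\ge1-\beta\sum_{l\ge0}x_1(l)=1-\beta$. By (1b), the difference $y_j=x_1-x_j$ satisfies

$$y_j(k+1)=[1-\epsilon-\beta s_j(k)]\,y_j(k).$$

The bracket lies in $[0,\,1-\epsilon-\beta(1-\beta)]$, so $y_j(k)/x_1(k)\to0$. Therefore

$$\frac{\|x(k)\|}{(1-\epsilon)^k\|x(0)\|}\longrightarrow\sqrt n.$$

Hence $\omega=1-h\epsilon$ cannot be lowered in general, and for this $\omega$ neither can $\alpha=\sqrt n$.

## VII. Conclusion

Both eradication laws of [2] follow from inequality (6). Once the state is known to stay admissible, the only property needed is that each healing rate lies between $s_i(k)b_i(k)+\epsilon_i$ and $1/h$. The estimator matters only because, when initialized from above, it never underestimates the susceptible proportion. That property relies on the mean relation (2), and the case of randomly fluctuating counts is not treated here.
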